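# Decoding Delay of Random Linear Network Coding for Broadcast to Any Number of Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delay of a broadcast system is set by its slowest receiver. Under random linear network coding over a finite field, the receivers share the coding coefficients, so their decoding times are dependent even when their erasures are not. We consider generations of $K$ packets, a fixed field, and $L$ receivers with independent erasures of a common, fixed probability in $(0,1)$. We give a closed-form expression for the probability that all receivers decode by a deadline. It is exact for one receiver, and its error is exponentially small in $K$, uniformly over all numbers of receivers and all deadlines. The average delay of the system follows with exponentially small relative error. The same error bounds hold for systematic coding. We also determine the exponential growth rate of $L$ at which treating the receivers as independent stops being accurate, and the limiting delay penalty of a finite field when $L$ is subexponential in $K$.

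**Index Terms:** Network coding, broadcast, decoding delay, outage probability, random linear codes, Poisson approximation.

## I. Introduction

Random linear network coding [1], [2] serves many receivers at once without tracking which packets each of them has lost. The transmitter broadcasts random linear combinations of $K$ source packets over $\mathbb F_q$, and a receiver decodes once it holds $K$ independent combinations. One can ask for the delay at a single receiver, or for the delay of the system, which is the time until all $L$ receivers have decoded.

The first quantity is well understood. For erasure probability $\varepsilon$, the Markov chain of Lucani *et al.* [3] gives the mean $\sum_{i=1}^K[(1-\varepsilon)(1-q^{-i})]^{-1}$. Chatzigeorgiou and Tassi [4] introduced a deadline and expressed the average number of transmissions needed by one receiver in closed form. They also showed that, without a deadline, the mean exceeds $K/(1-\varepsilon)$ by less than $q/[(q-1)^2(1-\varepsilon)]$. They left the delay of the system as an open problem.

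For several receivers, Eryilmaz *et al.* [5] treated large fields, where any $K$ packets suffice and the decoding times are independent. Scaling laws and bounds for the largest delay were developed by Swapna *et al.* [6] and by Xie and Weber [7]. Nistor *et al.* [8] accounted for the dependence caused by a finite field when $L=2$. Tsimbalo *et al.* [9] proposed a lower bound on the probability that all receivers decode. It allows unequal erasure probabilities and is exact for $L=2$, and its accuracy for larger $L$ was assessed by simulation. Su *et al.* [10] worked with the product of the individual decoding probabilities. For a fixed set of receivers, they showed that binary systematic coding has the same limiting delay per packet as an ideal code. To our knowledge, no finite-field expression with an error guarantee uniform in $L$ has been available.

Our analysis draws on work on random linear codes. Chan *et al.* [11] used variance estimates to show that the erasure decoding error probability concentrates at sufficiently high rates. At low rates, typical codes outperform the ensemble average, as described by Barg and Forney [12] and, for the binary erasure channel, by Mora and Rivoire [13]. Hao *et al.* [14] showed that the minimum distance is distributed as if non-proportional codewords were independent, with error $e^{-c\sqrt n}$ at length $n$ and at rates bounded away from 0 and 1. Our estimate for linearly dependent codewords is an analogue of their Proposition 3.2. We combine it with a sieve over linearly independent sets, an idea used for random lattices by Schmidt [15] and Klartag [16].

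For fixed $q$ and a common, fixed $\varepsilon\in(0,1)$, this paper makes the following contributions:

- The $L$ receivers are shown to behave like an explicit, generally smaller, number of independent receivers. The error in the outage probability is exponentially small in $K$ for every $L$ and every deadline. This extends [4, Proposition 1] from one receiver to the system.
- For $L=e^{\alpha K}$, the usual product approximation of the average delay is shown to have exponentially small error when $\alpha$ is below an explicit threshold, and an error linear in $K$ above it.
- For $L=e^{o(K)}$, the excess of the system delay over that of an ideal code is shown to converge to an explicit constant.
- The delay distributions of systematic and non-systematic coding are shown to be exponentially close, uniformly in $L$.

Section II sets out the model. Sections III and IV treat non-systematic and systematic coding. Section V gives numerical examples, and Section VI concludes. The longer proofs are in the appendices.

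## II. System Model

A transmitter broadcasts one linear combination of $K$ source packets per time step to $L$ receivers. The first $n$ coefficient vectors are the rows of $\mathbf G\in\mathbb F_q^{n\times K}$. In non-systematic coding, the entries of $\mathbf G$ are independent and uniform. In systematic coding, the first $K$ rows are replaced by the identity matrix.

Each packet is erased at each receiver with probability $\varepsilon\in(0,1)$. All erasures are independent of one another and of $\mathbf G$. A receiver decodes when its received rows have rank $K$. Let $T$ be the first time step at which all receivers have decoded.

**Definition 1.** The delay distribution of the system is $F_{K,L}(n)=\Pr(T\le n)$. The outage probability for deadline $N$ is $1-F_{K,L}(N)$.

**Definition 2.** For $K\le N\le\infty$, the average number of required transmissions is
$$\bar n=\mathrm E\min(T,N)=\sum_{0\le n<N}\bigl(1-F_{K,L}(n)\bigr).$$
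The average decoding delay $\bar d$ of the system is its value for $N=\infty$.

These symbols refer to non-systematic coding, and primes mark the systematic case. The letters $c$ and $C$ denote positive constants that depend only on $q$ and $\varepsilon$ and may change from line to line.

Let $D(\cdot\|\cdot)$ be the binary relative entropy in nats, and put
$$a=1-\frac1q,\qquad \beta=\varepsilon+\frac{1-\varepsilon}{q},\qquad M=\frac{q^K-1}{q-1},$$
$$R_c=\frac{1-\varepsilon}{q\beta},\qquad \delta_*=\frac{a\varepsilon}{\beta}=a(1-R_c),\qquad R_x=\frac{D(\delta_*\|a)}{\ln q}.$$
Here $R_c$ and $R_x$ are the classical critical and expurgation rates of the erasure channel. Direct substitution gives
$$D(\delta\|a)+\delta\ln(1/\varepsilon)=\ln(1/\beta)+D(\delta\|\delta_*),\tag{1}$$
$$D(r\|1-\varepsilon)+r\ln q=\ln(1/\beta)+D(r\|R_c).\tag{2}$$
By strict convexity,
$$D\bigl(a(1-\rho)\,\|\,a\bigr)<\rho\ln q\qquad(0<\rho<1),\tag{3}$$
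so $0<R_x<R_c<1-\varepsilon$.

Let $\mathcal X$ contain one nonzero vector from each one-dimensional subspace of $\mathbb F_q^K$, so that $|\mathcal X|=M$. Write $|y|$ for the Hamming weight of $y$. A receiver fails at time $n$ exactly when, for some $x\in\mathcal X$, it has missed every position in the support of $\mathbf Gx$. In non-systematic coding, $\mathbf Gx_1,\dots,\mathbf Gx_s$ are independent and uniform whenever $x_1,\dots,x_s$ are linearly independent.

We often use Hoeffding's inequality: a sum of $n$ independent indicators deviates from its mean by at least $t$ in a given direction with probability at most $e^{-2t^2/n}$.

## III. Non-systematic Network Coding

We begin with two cases in which $F_{K,L}$ is elementary. A uniform $m\times K$ matrix has rank below $K$ with probability $Q(m)=1-\prod_{i=0}^{K-1}(1-q^{i-m})$. The last factor of the product and a union bound over $\mathcal X$ give
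$$\min(1,q^{K-1-m})\le Q(m)\le Mq^{-m}\le 2q^{K-1-m}.\tag{4}$$
Put $b(m)=\binom nm(1-\varepsilon)^m\varepsilon^{n-m}$. The outage probability of one receiver is, as in [4],
$$p=1-F_{K,1}(n)=\sum_{m=0}^n b(m)Q(m)\le M\beta^n.\tag{5}$$

If instead $K=1$, each receiver needs one of the packets with a nonzero coefficient. With $h(w)=1-(1-\varepsilon^w)^L$, the outage probability of the system is
$$\pi=1-F_{1,L}(n)=\sum_{w=0}^n\binom nw a^w(1-a)^{n-w}h(w).\tag{6}$$

For $n\ge1$, define the *effective number of receivers* $\ell$ and the approximation $\hat F$ by
$$\ell=\frac{\ln(1-\pi)}{\ln(1-\beta^n)},\qquad \hat F_{K,L}(n)=(1-p)^{\ell},\tag{7}$$
and set $\hat F_{K,L}(0)=0$. Evaluating (7) takes two sums of $n+1$ terms, whatever the value of $L$.

Let $\Phi$ be the conditional probability, given $\mathbf G$, that one receiver fails. The receivers are conditionally independent and $\mathrm E\Phi=p$, so Jensen's inequality gives
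$$(1-p)^L\le F_{K,L}(n)=\mathrm E(1-\Phi)^L\le 1-p.\tag{8}$$
The case $K=1$ of (8) shows that $1\le\ell\le L$. Both $F_{K,L}$ and $\hat F_{K,L}$ are nonincreasing in $L$. Our main result is as follows.

**Proposition 1.** *For every prime power $q$ and every $\varepsilon\in(0,1)$, there are $c,C>0$ such that*
$$\bigl|F_{K,L}(n)-\hat F_{K,L}(n)\bigr|\le Ce^{-cK}\tag{9}$$
*for all $K\ge1$, $L\ge1$ and $n\ge0$. The two functions are equal if $L=1$ or $K=1$.*

The proof needs two lemmas. Let $J_m$ be the fraction of the $m$-subsets of rows of $\mathbf G$ that have rank below $K$. Then $\mathrm EJ_m=Q(m)$ and $\Phi=\sum_m b(m)J_m$.

**Lemma 1.** *For $1\le m\le n$, we have $\operatorname{Var}J_m\le Mq^{-m}(1-a+am/n)^m$.*

*Proof.* Fix two $m$-subsets with $\mu$ rows in common, and put $t=m-\mu$. Condition on the common rows, and let $k$ be the dimension of their kernel. The two subsets then have full rank independently, each with probability $P_k=\prod_{i=0}^{k-1}(1-q^{i-t})$. The covariance of their failure indicators is therefore $\operatorname{Var}P_k$.

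The kernel contains $X=(q^k-1)/(q-1)$ elements of $\mathcal X$. Raising $k$ by one raises $X$ by $q^k$ and lowers $P_k$ by $q^{k-t}P_k\le q^{k-t}$. Thus $P_k$ is a $q^{-t}$-Lipschitz function of $X$. Also, $X$ is a sum of $M$ pairwise independent indicators of mean $q^{-\mu}$. Hence
$$\operatorname{Var}P_k\le q^{-2t}Mq^{-\mu}=Mq^{\mu-2m}.$$
For two independent uniform $m$-subsets, $\mathrm E\binom\mu j\le\binom mj(m/n)^j$. Consequently
$$\mathrm Eq^\mu=\sum_j(q-1)^j\,\mathrm E\binom\mu j\le\bigl(1+(q-1)m/n\bigr)^m.$$
Averaging the covariance over the two subsets proves the claim. ∎

**Lemma 2.** *If $n\ge1$, $\xi>0$ and $L\le\varepsilon^{-(\delta_*-\xi)n}$, then*
$$0\le\hat F_{K,L}(n)-(1-p)^L\le 1-\ell/L\le e^{-\xi^2n/2}+\varepsilon^{\xi n/2}.$$

*Proof.* For $v\in[0,1]$ and $r\in(0,1]$, we have $0\le v^r-v\le1-r$. This gives the first two inequalities.

Since $-\ln(1-v)/v$ increases with $v$ and $\pi\ge\beta^n$, we have $\ell\ge\pi/\beta^n$. Inserting $h(w)\ge L\varepsilon^w\bigl(1-\min(1,L\varepsilon^w)\bigr)$ in (6) gives
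$$\frac{\pi}{L\beta^n}\ge1-\mathrm E\min(1,L\varepsilon^{W_*}),\qquad W_*\sim\mathrm{Bin}(n,\delta_*).$$
Except with probability at most $e^{-\xi^2n/2}$, we have $W_*\ge(\delta_*-\xi/2)n$. In that case $L\varepsilon^{W_*}\le\varepsilon^{\xi n/2}$. ∎

*Proof of Proposition 1.* The cases of equality follow from (7), because $F_{1,1}(n)=1-\beta^n$. For (9), we may assume that $K$ is large.

If $n<(1+\varepsilon)K$, a receiver collects fewer than $(1-\varepsilon^2)K$ packets on average. Hoeffding's inequality gives $1-p\le e^{-cK}$, and both functions in (9) are at most $1-p$.

For larger $n$, put
$$\sigma=1-a+a\,\frac{1+\varepsilon/2}{1+\varepsilon}<1,$$
and fix $\gamma\in(0,\varepsilon/6]$ so small that
$$q^{3\gamma}\sigma<1,\qquad R_0:=\frac{R_c}{1+\gamma}>R_x.\tag{10}$$
Appendix I treats $(1+\varepsilon)K\le n\le K/R_0$, where $\Phi$ concentrates around its mean. Appendix II treats $n>K/R_0$, where it need not, by a Poisson approximation. ∎

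**Corollary 1.** *Let $\hat n=\sum_{0\le n<N}(1-\hat F_{K,L}(n))$. For all $K,L\ge1$ and $K\le N\le\infty$,*
$$|\bar n-\hat n|\le C(1+\ln L)e^{-cK}\qquad\text{and}\qquad|\bar n-\hat n|\le Ce^{-cK}\,\bar n.$$

*Proof.* By (5), (8) and $\ell\le L$, both $1-F_{K,L}(n)$ and $1-\hat F_{K,L}(n)$ are at most $LM\beta^n$. For $n_0=\lceil(K+\ln(LM))/\ln(1/\beta)\rceil$, we have
$$\sum_{n\ge n_0}LM\beta^n\le Ce^{-K},\qquad n_0\le C(K+\ln L).\tag{11}$$
Apply (9) to the terms with $n<n_0$, and absorb a factor $K$ into the exponential. This gives $|\bar n-\hat n|\le Ce^{-cK}\min(N,1+\ln L)$.

Every receiver needs at least one packet, so $F_{K,L}(n)\le(1-\varepsilon^n)^L\le1/e$ for $n\le\ln L/\ln(1/\varepsilon)$. Hence $\bar n\ge c\min(N,1+\ln L)$, and both claims follow. ∎

*Remark 1.* For $L=1$, $\hat n$ is the expression in [4, Proposition 1]. The error in (9) cannot be made superexponentially small. For $L=2$ and $n=K$, the true value is $(1-Q(K))(1-\varepsilon)^{2K}$. Lemma 2 gives $\ell=2-O(e^{-cK})$, so the approximation is asymptotic to $(1-Q(K))^2(1-\varepsilon)^{2K}$.

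We next compare $\bar d$ with two models used in earlier work. Let $\bar d_{\rm prod}=\sum_{n\ge0}(1-F_{K,1}(n)^L)$ be the delay obtained by treating the receivers as independent. Let $\bar d_{\rm ideal}$ be the mean time until every receiver holds $K$ packets. Then $\bar d_{\rm ideal}\le\bar d\le\bar d_{\rm prod}$. Define
$$\alpha_1=\frac{\ln(1/\beta)}{R_c}-\ln q,\qquad \alpha_2=\frac{\ln(1/\beta)}{R_x}-\ln q.\tag{12}$$
By (2) and $R_x<R_c$, we have $0<\alpha_1<\alpha_2$.

**Corollary 2.** *Fix $q$ and $\varepsilon\in(0,1)$. Let $K\to\infty$ with $(\ln L)/K\to\alpha\in[0,\infty)$.*

*(a) If $\alpha<\alpha_2$, then $\bar d_{\rm prod}-\bar d\to0$ exponentially fast in $K$.*

*(b) If $\alpha>\alpha_2$, then*
$$\lim\frac{\bar d}{K}=\frac{\ln q}{D(\delta\|a)}<\frac{\alpha+\ln q}{\ln(1/\beta)}=\lim\frac{\bar d_{\rm prod}}{K},$$
*where $\delta$ is the unique solution in $(\delta_*,a)$ of $\alpha D(\delta\|a)=\delta\ln q\,\ln(1/\varepsilon)$.*

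*(c) The difference $\bar d-\bar d_{\rm ideal}$ stays bounded if $\alpha<\alpha_1$, and grows linearly in $K$ if $\alpha_1<\alpha<\alpha_2$. If $\alpha=0$, then*
$$\bar d-\bar d_{\rm ideal}\longrightarrow\frac1{1-\varepsilon}\sum_{i=1}^\infty\frac1{q^i-1}.\tag{13}$$

*Proof.* See Appendix III. ∎

*Remark 2.* For $L=1$, (13) is the known single-receiver penalty that [4, Corollary 1] bounds from above. The new statement is that the whole system pays the same penalty for every subexponential $L$. The first limit in (b) is the one suggested by the error exponent of typical linear codes [12], [13].

## IV. Systematic Network Coding

At one receiver, systematic coding has a smaller delay than non-systematic coding [4, Corollary 2]. We show that, for fixed $\varepsilon>0$, the two delay distributions differ by an exponentially small amount for any number of receivers.

**Proposition 2.** *For all $K,L\ge1$ and $n\ge K$,*
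$$\bigl|F'_{K,L}(n)-F_{K,L}(n)\bigr|\le4\left(1-a+\frac{aK}{n}\right)^{K/2}\tag{14}$$
*and $1-F'_{K,L}(n)\le4\bigl(1-F_{K,L}(n)\bigr)$.*

*Proof.* Let $\mathbf G$ be uniform. The value of $\Phi$ is unchanged if the rows of $\mathbf G$ are permuted, or if $\mathbf G$ is multiplied on the right by an invertible matrix. Given that the first $K$ rows form an invertible matrix $\mathbf A$, the matrix $\mathbf G\mathbf A^{-1}$ has the systematic distribution.

Thus $F'_{K,L}(n)$ is the conditional mean of $(1-\Phi)^L$ given that any prescribed $K$ rows are linearly independent. Averaging over the choice of these rows gives
$$F'_{K,L}(n)=\frac{\mathrm E\bigl[(1-\Phi)^L(1-J_K)\bigr]}{1-Q(K)}.$$
Here $\mathrm E(1-J_K)=1-Q(K)\ge\prod_{i\ge1}(1-2^{-i})>1/4$. The left side of (14) is therefore at most $4\,\mathrm E|J_K-Q(K)|$, and Lemma 1 with $m=K$ gives (14). The same identity, with $1-(1-\Phi)^L$ in place of $(1-\Phi)^L$, gives the second claim. ∎

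**Corollary 3.** *Inequality (9) and Corollaries 1 and 2 remain true when $F_{K,L}$, $\bar n$ and $\bar d$ are replaced by $F'_{K,L}$, $\bar n'$ and $\bar d'$, with all other quantities unchanged.*

*Proof.* For $n\ge(1+\varepsilon)K$, the right side of (14) is at most $Ce^{-cK}$. For smaller $n$, both distributions are at most the probability that one receiver holds $K$ packets, which is at most $e^{-cK}$. Hence (9) holds for $F'_{K,L}$.

The second claim of Proposition 2 supplies the tail bound needed to repeat the proof of Corollary 1. In particular, $|\bar d'-\bar d|\le C(1+\ln L)e^{-cK}$, so Corollary 2 carries over. ∎

## V. Numerical Results

### A. A Small Generation

The constants in (9) have not been evaluated, so we compare with a case that can be computed exactly. Let $q=K=2$, and suppose that the three nonzero vectors occur $n_1,n_2,n_3$ times among the rows of $\mathbf G$. Then
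$$\Phi=\varepsilon^{n_1+n_2}+\varepsilon^{n_1+n_3}+\varepsilon^{n_2+n_3}-2\varepsilon^{n_1+n_2+n_3}.$$
For non-systematic coding with $n=4$ and $\varepsilon=0.1$, equations (7) and (8) give the following values.

| $L$ | $\ell$ | Exact $F_{K,L}(n)$ | Expression (7) | Product $(1-p)^L$ |
|---|---|---|---|---|
| 2 | 1.31 | 0.685 | 0.684 | 0.559 |
| 10 | 3.19 | 0.391 | 0.396 | 0.055 |
| 100 | 8.91 | 0.058 | 0.075 | $<10^{-12}$ |

### B. Location of the Thresholds

Some values of (12) are listed below. Among these examples, the product approximation fails earliest for the smaller field and the better channel.

| $q$ | $\varepsilon$ | $\alpha_1$ | $\alpha_2$ |
|---|---|---|---|
| 2 | 0.01 | 0.004 | 0.050 |
| 2 | 0.1 | 0.038 | 0.373 |
| 4 | 0.01 | 0.025 | 0.152 |
| 4 | 0.1 | 0.237 | 1.243 |

## VI. Conclusions and Future Directions

For a fixed field and a common erasure probability, the delay distribution of the system is determined, up to an error exponentially small in $K$, by two elementary cases: one receiver with $K$ packets, and $L$ receivers with one packet. This holds for all $L$, all deadlines and both forms of coding.

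Expression (7) is not an identity in general, and our constants are not claimed to be uniform in $q$ or $\varepsilon$. Explicit constants for short generations would be useful, as would an extension to unequal erasure probabilities.

## Appendix I: Proof of Proposition 1 at High Rates

Let $K$ be large and $(1+\varepsilon)K\le n\le K/R_0$. We first bound
$$\mathrm E|\Phi-p|\le\sum_m b(m)\,\mathrm E|J_m-Q(m)|.$$
Terms with $m<K$ vanish. For $K\le m\le(1+3\gamma)K$, we have $1-a+am/n\le\sigma$. Lemma 1, (4) and (10) then give
$$\frac{\operatorname{Var}J_m}{Q(m)^2}\le2q^{m+1-K}\sigma^K\le2q\,(q^{3\gamma}\sigma)^K.$$
These terms therefore contribute at most $Ce^{-cK}p$.

For the remaining terms, if there are any, use $\mathrm E|J_m-Q(m)|\le2Q(m)$. Put $v_m=b(m)q^{-m}$, so that $v_m/\beta^n$ is the probability mass function of $\mathrm{Bin}(n,R_c)$. Note that $nR_c\le(1+\gamma)K$. For $m\ge m_1:=\lceil(1+2\gamma)K\rceil$,
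$$\frac{v_{m+1}}{v_m}=\frac{n-m}{m+1}\cdot\frac{R_c}{1-R_c}\le\frac{nR_c}{m}\le\frac{1+\gamma}{1+2\gamma}.$$
By (4),
$$\sum_{m>(1+3\gamma)K}b(m)Q(m)\le Ce^{-cK}q^{K-1}v_{m_1}\le Ce^{-cK}b(m_1)Q(m_1)\le Ce^{-cK}p.$$
Altogether, $\mathrm E|\Phi-p|\le Ce^{-cK}p$.

The function $f(v)=(1-v)^L$ is convex and decreasing on $[0,1]$. Every chord with an endpoint at $p$ thus has slope at most $(f(0)-f(p))/p\le1/p$ in absolute value. Hence, for all $L$,
$$\bigl|F_{K,L}(n)-(1-p)^L\bigr|\le\frac{\mathrm E|\Phi-p|}{p}\le Ce^{-cK}.\tag{15}$$

It remains to replace $(1-p)^L$ by $\hat F_{K,L}(n)$. At the mode $m=\lfloor(n+1)R_c\rfloor$, we have $v_m\ge\beta^n/(n+1)$ and $m\ge R_0n-1$. Since $K\ge R_0n$, (4) gives $Q(m)\ge q^{R_0n-1-m}$. Using (1) at $\delta=\delta_*$, we obtain
$$p\ge\frac{q^{R_0n-1}\beta^n}{n+1}=\frac{q^{(R_0-R_x)n-1}}{n+1}\,\varepsilon^{\delta_*n}.$$
As $R_0>R_x$, every $L\le L_0:=\lceil K/p\rceil$ satisfies the hypothesis of Lemma 2 with a fixed $\xi>0$. Lemma 2 and (15) prove (9) for these $L$.

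At $L=L_0$, both $F_{K,L}(n)$ and $\hat F_{K,L}(n)$ are at most $e^{-K}+Ce^{-cK}$. Monotonicity in $L$ proves (9) for $L>L_0$. ∎

## Appendix II: Proof of Proposition 1 at Low Rates

Let $K$ be large and $n>K/R_0$, and put $\lambda=M\pi$. We prove that, for all $L$,
$$\bigl|F_{K,L}(n)-e^{-\lambda}\bigr|\le Ce^{-cK},\qquad\bigl|\hat F_{K,L}(n)-e^{-\lambda}\bigr|\le Ce^{-cK}.\tag{16}$$
Equation (2) at $r=R_c$ gives $\beta\le q^{-R_c}$, so
$$M\beta^n\le q^{-(R_c-R_0)n}<1.\tag{17}$$
In Steps 1–4 we assume that $\lambda\le K$. By (17), this includes $L=1$.

**Step 1: Comparison with a product measure.** Let $\nu_\rho$ be the law on $\mathbb F_q^n$ whose coordinates are independently set to zero with probability $\rho$, and are uniform on $\mathbb F_q$ otherwise. Equivalently,
$$\nu_\rho(y)=\frac{q^{-n}z^{|y|}}{(1-a+az)^n},\qquad z=\frac{1-\rho}{1+(q-1)\rho}.$$
Choose
$$w_0=\frac{\ln L}{\ln(1/\varepsilon)},\qquad\rho=\min\Bigl(R_c,\,1-\frac{w_0}{an}\Bigr),\qquad u=n\rho^2.$$
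We claim that $\rho>0$ and
$$q^{-n}h(|y|)\le Ce^{C\sqrt u}\,\pi\,\nu_\rho(y)\quad\text{for all }y,\tag{18}$$
$$u\ge cK,\qquad n\rho\ge K-C\sqrt K.\tag{19}$$

The definition of $h$ gives
$$\tfrac12\min(1,\varepsilon^{w-w_0})\le h(w)\le\min(1,\varepsilon^{w-w_0}).$$
If $w_0\ge an$, then (6) gives $\pi\ge c$, contrary to $\pi\le K/M$. So $\rho>0$. It follows that $\varepsilon\le z<1$ and $h(w)\le z^{w-w_0}$.

Put $\delta=a(1-\rho)\in[\delta_*,a)$ and $\Lambda=z^{-w_0}(1-a+az)^n$. Then
$$q^{-n}h(|y|)\le\Lambda\nu_\rho(y),\qquad \pi=\Lambda\,\mathrm E\bigl[h(W)z^{w_0-W}\bigr],\quad W\sim\mathrm{Bin}(n,\delta).$$
There are two cases.

- If $\rho=R_c$, then $z=\varepsilon$ and $w_0\le\delta n$. The expression in brackets is at least $1/2$ when $W\ge\delta n$.
- If $\rho<R_c$, then $w_0=\delta n$. The expression is at least $z^{\sqrt n}/2$ when $\delta n-\sqrt n\le W\le\delta n$, and $\ln(1/z)\le C\rho$.

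By the Berry–Esseen theorem, both events have probability at least $c$, uniformly for $\delta\in[\delta_*,a]$ and large $n$. Thus, whenever $\rho>0$,
$$ce^{-C\sqrt u}\Lambda\le\pi\le\Lambda.\tag{20}$$
This proves (18).

If $\rho=R_c$, then (19) follows from $nR_c>K$. Otherwise $\Lambda=e^{-nD(\delta\|a)}$, and (20) with $\pi\le K/M$ gives
$$nD(\delta\|a)+C\sqrt u\ge K\ln q-C\ln K.$$
The bound $D(\delta\|a)\le(\delta-a)^2/(a(1-a))=(q-1)\rho^2$ now yields $u\ge cK$. For the second part of (19), we may assume $n\rho\le K$. Then $u\le K$, and (3) yields $n\rho\ge K-C\sqrt K$.

**Step 2: Separating the causes of failure.** Fix one receiver. Let $A_x$ be the event that it misses the whole support of $\mathbf Gx$, and define
$$\psi_x=\Pr\Bigl(\bigcup_{x'\in\mathcal X\setminus\{x\}}A_{x'}\Bigm|A_x,\mathbf G\Bigr),\qquad \Pi=\mathrm E\prod_{x\in\mathcal X}\bigl(1-h(|\mathbf Gx|)\bigr).$$
Harris's inequality [17] states that increasing events of independent bits are positively correlated. Given $\mathbf G$, it applies to the complements of the $A_x$ and yields $1-\Phi\ge\prod_x(1-\varepsilon^{|\mathbf Gx|})$. Hence $F_{K,L}(n)\ge\Pi$.

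The events "$A_x$ occurs and no other $A_{x'}$ does" are disjoint, so
$$\Phi\ge\sum_x(1-\psi_x)\varepsilon^{|\mathbf Gx|}.\tag{21}$$
Consequently $1-\Phi\le\prod_x\bigl(1-(1-\psi_x)\varepsilon^{|\mathbf Gx|}\bigr)$. By convexity,
$$\bigl(1-(1-\psi)\varepsilon^w\bigr)^L\le1-h(w)+\psi h(w)\qquad(0\le\psi\le1).$$
Two products of numbers in $[0,1]$ differ by at most the sum of the absolute differences of their factors. Therefore
$$0\le F_{K,L}(n)-\Pi\le\sum_x\mathrm E\bigl[\psi_xh(|\mathbf Gx|)\bigr].$$

Given $\mathbf Gx=y$ and $A_x$, the receiver holds $Z\sim\mathrm{Bin}(n-|y|,1-\varepsilon)$ packets, and each $\mathbf Gx'$ with $x'\neq x$ is still uniform. A union bound gives
$$\mathrm E[\psi_x\mid\mathbf Gx=y]\le\mathrm E\min(1,q^{K-Z}).$$
When $y$ is drawn from $\nu_\rho$, the variable $Z$ is binomial with $n$ trials and mean
$$n(1-\varepsilon)(1-a+a\rho)=\beta R_cn+(1-\beta)\rho n.$$
By (19), this mean exceeds $K$ by at least $\beta(R_c-R_0)n-C\sqrt K\ge cn$. Hoeffding's inequality bounds the $\nu_\rho$-average of $\mathrm E[\psi_x\mid\mathbf Gx=y]$ by $Ce^{-cn}$. With (18) and $u\le n$, we obtain
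$$\mathrm E\bigl[\psi_xh(|\mathbf Gx|)\bigr]\le Ce^{-cn}\pi,\qquad 0\le F_{K,L}(n)-\Pi\le Ce^{-cK}.\tag{22}$$

**Step 3: Evaluating $\hat F$.** Apply (21) and (22) with $L=1$, for which $h(w)=\varepsilon^w$. Together with (5), they give $p=M\beta^n(1+O(e^{-cn}))$.

Return to the given $L$. By (17) and $\pi\le K/M$, each of $p$, $\beta^n$ and $\pi$ is $O(e^{-cK})$. Expanding the logarithms in (7) gives $-\ln\hat F_{K,L}(n)=\lambda(1+O(e^{-cK}))$. Hence
$$\bigl|\hat F_{K,L}(n)-e^{-\lambda}\bigr|\le Ce^{-cK}.\tag{23}$$

**Step 4: The sieve.** Given $\mathbf G$, form a set $B\subseteq\mathcal X$ by including each $x$ independently with probability $h(|\mathbf Gx|)$. Then $\Pi=\Pr(B=\emptyset)$. With $I$ ranging over the linearly independent subsets of $B$, including the empty set,
$$\Bigl|\mathbf 1\{B=\emptyset\}-\sum_I(-1)^{|I|}\Bigr|\le\#\bigl\{(I,x):x\in(B\setminus I)\cap\operatorname{span}I\bigr\}.\tag{24}$$
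This is clear if $B$ is empty. Otherwise, fix $x\in B$. Each $I$ whose span omits $x$ cancels against $I\cup\{x\}$. The sets left over do not contain $x$ but have $x$ in their span, which proves (24).

A fixed linearly independent set of size $s$ lies in $B$ with probability $\pi^s$. Let $N_s$ be the number of such sets in $\mathcal X$. A sequence of $s$ independent uniform elements of $\mathcal X$ is linearly dependent with probability at most $\sum_{i<s}q^i/M\le q^s/M$. So $0\le M^s/s!-N_s\le q^sM^{s-1}/s!$, and
$$\Bigl|\mathrm E\sum_I(-1)^{|I|}-e^{-\lambda}\Bigr|\le\frac{e^{q\lambda}}{M}.\tag{25}$$

Next, fix a linearly independent set $\{x_1,\dots,x_s\}\subseteq\mathcal X$ and a further element $x=\sum_ir_ix_i$ of $\mathcal X$. At least two coefficients are nonzero, say $r_1$ and $r_2$. Condition on $\mathbf Gx_3,\dots,\mathbf Gx_s$, and apply (18) to $\mathbf Gx_1$ and $\mathbf Gx_2$. The law $\nu_\rho$ is invariant under nonzero scalars, and its convolution with itself is $\nu_{\rho^2}$. Hence
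$$\Pr(x,x_1,\dots,x_s\in B)\le Ce^{C\sqrt u}\,\pi^s\max_y\mathrm E\,h(|Y+y|),\qquad Y\sim\nu_{\rho^2}.$$

For any $y$, the coordinates of $Y+y$ are independent, and each is nonzero with probability at least $a(1-\rho^2)$. Put $t=an\rho(1-\rho)/2$. Since $w_0\le an(1-\rho)$, the mean of $|Y+y|$ is at least $w_0+2t$. Split according to whether $|Y+y|\le w_0+t$. Using $\rho\le R_c<1$, we get
$$\mathrm E\,h(|Y+y|)\le e^{-2t^2/n}+\varepsilon^t\le2e^{-cu}.$$
By (19), it follows that $\Pr(x,x_1,\dots,x_s\in B)\le Ce^{-cK}\pi^s$.

There are at most $q^sM^s/s!$ choices of the set and of $x$. The right side of (24) thus has mean at most $Ce^{-cK}e^{q\lambda}$. Combining this with (22) and (25), we find $c_1>0$ such that
$$\bigl|F_{K,L}(n)-e^{-\lambda}\bigr|\le Ce^{q\lambda-c_1K}.\tag{26}$$

**Step 5: Removing the restriction on $\lambda$.** Put $c_2=\min(1,c_1/(2q))$. If $\lambda\le c_2K$, then (23) and (26) prove (16).

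Suppose that $\lambda>c_2K$. As a function of $L$, $\lambda$ starts at $M\beta^n<1$. By (6), each added receiver raises it by at most $M\beta^n$. Some smaller number of receivers therefore has $\lambda\in[c_2K-1,c_2K]$. For that number, $F_{K,L}(n)$, $\hat F_{K,L}(n)$ and $e^{-\lambda}$ are all at most $Ce^{-cK}$. All three are nonincreasing in $L$, so (16) holds for the original $L$ as well. ∎

## Appendix III: Proof of Corollary 2

In this appendix, constants may also depend on $\alpha$, and $K$ is large. Let $n/K\to t>1/(1-\varepsilon)$. By (4), the exponential order of the sum in (5) is attained at $m=\max(K,R_cn)+O(1)$. Stirling's formula gives the classical estimate $p=e^{-K\mathcal E(t)+o(K)}$, where
$$\mathcal E(t)=\begin{cases}t\,D(1/t\,\|\,1-\varepsilon),&1/(1-\varepsilon)\le t\le1/R_c,\\ t\ln(1/\beta)-\ln q,&t\ge1/R_c.\end{cases}$$
Both $\mathcal E(t)$ and $\mathcal E(t)/t$ are continuous and strictly increasing. Also, $\alpha_1=\mathcal E(1/R_c)$ and $\alpha_2=\mathcal E(1/R_x)$.

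Let $\tau_0$ solve $\mathcal E(\tau_0)=\alpha$. We use two facts.

1. For $t<\tau_0$, the probability $F_{K,1}(\lceil tK\rceil)^L$ is exponentially small. If $\alpha=0$, this follows from Hoeffding's inequality. Otherwise, take $t$ close to $\tau_0$ by monotonicity and use $(1-p)^L\le e^{-Lp}$.
2. For $t>\tau_0$, the sum $\sum_{n\ge\lfloor tK\rfloor}(1-F_{K,1}(n)^L)$ is exponentially small. This follows from $1-(1-p)^L\le Lp$ and (11).

In particular, $\bar d_{\rm prod}/K\to\tau_0$.

*Part (a).* Here $\tau_0<1/R_x$. By (1),
$$\alpha/\tau_0<R_x\mathcal E(1/R_x)=\delta_*\ln(1/\varepsilon).$$
Choose $t<\tau_0$ with $\alpha<t\delta_*\ln(1/\varepsilon)$. For all $n\ge tK$, Lemma 2 applies with a fixed $\xi>0$. Proposition 1 then gives
$$0\le F_{K,L}(n)-F_{K,1}(n)^L\le Ce^{-cK}.$$
By fact 1, $F_{K,L}(\lceil tK\rceil)$ is therefore exponentially small, so the same bound holds for $n<tK$. Summing over $n$ and using (11) proves (a).

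*Part (b).* The ratio $D(\delta\|a)/\delta$ decreases strictly to zero on $(0,a)$. By (1), the equation for $\delta$ has solution $\delta_*$ when $\alpha=\alpha_2$. For $\alpha>\alpha_2$, it thus has a unique solution in $(\delta_*,a)$.

Put $\tau=\ln q/D(\delta\|a)$. Then $\tau>1/R_x>1/R_0$ and $w_0/K\to\delta\tau$. If $n/K\to t$ with $t$ close to $\tau$, then $w_0/n\to\delta\tau/t\in(\delta_*,a)$. So $0<\rho<R_c$, and (20) gives
$$\frac{\ln\lambda}{K}\to\ln q-t\,D(\delta\tau/t\,\|\,a).$$
This limit is positive for $t<\tau$ and negative for $t>\tau$. By (16), $T/K\to\tau$ in probability, and (11) gives $\bar d/K\to\tau$. Finally, multiplying (1) by $\tau$ gives
$$\alpha+\ln q=\tau\ln(1/\beta)+\tau D(\delta\|\delta_*).$$
Since $\delta\ne\delta_*$, we obtain $\tau<(\alpha+\ln q)/\ln(1/\beta)=\tau_0$.

*Part (c).* By (a), we may replace $\bar d$ by $\bar d_{\rm prod}$. Facts 1 and 2 also hold for the ideal code, with exponent $tD(1/t\|1-\varepsilon)$ for all $t\ge1/(1-\varepsilon)$. By (2), this exponent strictly exceeds $\mathcal E(t)$ for $t>1/R_c$. Hence $\lim\bar d_{\rm ideal}/K<\tau_0$ when $\alpha>\alpha_1$, which proves the linear growth.

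Now let $\alpha<\alpha_1$. One receiver needs $K+V$ receptions, where $V=\sum_{i=1}^KV_i$. Here $V_i$ counts the useless packets received while the rank is $K-i$. The $V_i$ are independent of one another and of the erasures, with $\Pr(V_i=k)=(1-q^{-i})q^{-ik}$.

The decoding time is therefore $Y=X+U$. The variable $X$ is the time of the $K$-th reception. The variable $U$ is independent of $X$ and is the time taken by $V$ further receptions. We have
$$\mathrm EU=\frac1{1-\varepsilon}\sum_{i=1}^K\frac1{q^i-1},\qquad \mathrm E\theta^U=\prod_{i=1}^K\frac{1-q^{-i}}{1-q^{-i}\zeta},\quad\zeta=\frac{(1-\varepsilon)\theta}{1-\varepsilon\theta},$$
for $1\le\theta<1/\beta$, which ensures $\zeta<q$. As $K$ grows, $U$ increases stochastically to a variable $U_\infty$ with $\mathrm E\theta^{U_\infty}<\infty$ for all such $\theta$.

Take $L$ independent copies, so that $\bar d_{\rm prod}=\mathrm E\max_jY_j$ and $\bar d_{\rm ideal}=\mathrm E\max_jX_j$. Put $g(y)=\mathrm E[U\mid Y=y]$. Selecting the first index that maximizes $X_j$ gives the lower bound below, and selecting the first that maximizes $Y_j$ gives the upper bound:
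$$\mathrm EU\le\bar d_{\rm prod}-\bar d_{\rm ideal}\le\mathrm E\,g\bigl(\max_jY_j\bigr).\tag{27}$$

Since $1/(1-\varepsilon)\le\tau_0<1/R_c$, we have $1\le(1-1/\tau_0)/\varepsilon<1/\beta$. Choose any $\theta$ strictly between $(1-1/\tau_0)/\varepsilon$ and $1/\beta$. Then choose $t>\tau_0$ with $(1-1/t)/\varepsilon<\theta$. For large $K$ and $K\le y\le tK$, the probability mass function $f$ of $X$ satisfies
$$\frac{f(y-1)}{f(y)}=\frac{y-K}{(y-1)\varepsilon}\le\theta.$$
For these $y$, the function $k\mapsto f(y-k)\theta^{-k}$ is nonincreasing on $k\ge0$. It is thus nonpositively correlated with $k$ under the law of $U$ reweighted by $\theta^U$. This gives
$$g(y)=\frac{\mathrm E[Uf(y-U)]}{\mathrm Ef(y-U)}\le\frac{\mathrm E[U\theta^U]}{\mathrm E\theta^U}\le\mathrm E\bigl[U_\infty\theta^{U_\infty}\bigr]<\infty.$$

Values $y>tK$ contribute $o(1)$ to (27), by $g(y)\le y$ and fact 2. The difference in (27) is therefore bounded. If $\alpha=0$, then $\tau_0=1/(1-\varepsilon)$ and we may let $\theta\downarrow1$ after $K\to\infty$. Both bounds then tend to $\mathrm EU_\infty$, which proves (13). ∎
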